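# TEMPERED LOOKAHEAD UNDER NESTED CONSTRAINTS: WHEN DOES THE DECODER END?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constrained decoder weights each token by its lookahead, the probability of finishing inside the rule. Recent work computes the lookahead for rules with a stack and calibrates it with an exponent $c\in[0,1]$. That computation converges because the model may stop after any token. The decoder may not, and we ask for which exponents it ends. For $c\ge1$ it always does. For single-exit automata with $s$ states, where the popped symbol fixes the next state, the exact threshold is $2^{-1/s}$. The same threshold holds for weighted grammars with $s$ nonterminals, for which the classical consistency theorem covers only $c=1$. For general nested-word automata and any $0<c<1$, the decoder can simulate a two-counter machine, even with a fixed unigram model and an exact lookahead. Its probability of ending then cannot be approximated by any algorithm. Applying the exponent to the rejected mass instead gives a decoder that ends for every $0<c\le1$.

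## 1 INTRODUCTION

A language model that must write JSON or balanced brackets is steered one token at a time. Masking the forbidden tokens distorts its distribution, and the exact correction is the lookahead, the probability that a prefix will be completed inside the rule $\alpha$ (Park et al., 2024; Zhang et al., 2024; Nie et al., 2026). Anonymous (2026) compute this probability, over completions of all lengths, for a hidden Markov surrogate and an automaton with a stack. Their decoder is

$$\pi_c(a\mid x)\;\propto\;\underbrace{p(a\mid x)}_{\text{model}}\;\underbrace{p(\alpha\mid xa)^{\,c}}_{\text{tempered lookahead}}. \tag{1}$$

Such exponents are common in guided generation (Krause et al., 2021). Here $c$ corrects an overconfident surrogate, and the fitted values are .45, .123 and .1.

The lookahead is cheap because the model has a chance $\varepsilon$ of stopping at each step. The decoder loses this property, since it cannot stop while a bracket is open. At $c=1$ that does no harm, because it samples a distribution on finite strings. At $c<1$ it feels only part of the cost of opening a bracket, and it may open brackets faster than it closes them. *How much of the lookahead must be kept for the decoder to end?*

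Earlier work on termination does not answer this (Tab. 1). A probabilistic grammar ends if its mean matrix has spectral radius below one (Booth & Thompson, 1973). A weighted grammar renormalised by its partition function always ends (Chi, 1999; Abney et al., 1999), which is the case $c=1$. The standard test for neural models bounds the probability of stopping from below over all prefixes (Du et al., 2023, Prop. 4.3), and inside a bracket that probability is zero. Welleck et al. (2020) show that truncated sampling can fail to end by discarding the end token, but equation 1 discards no viable token. Termination is undecidable for recurrent networks, where the network itself does the computing (Chen et al., 2018). Finkel et al. (2023) study pushdown systems whose weights are arbitrary computable functions of the stack.

| | setting | exponent | does it end? |
|---|---|---|---|
| Chi (1999) | weighted grammar | $c=1$ | always |
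| Esparza et al. (2006) | unigram model, stack | $c=0$ | probability computable |
| **this paper** | any model and rule | $c\ge1$ | **always** |
| **this paper** | $s$ nonterminals, or single exit with $s$ states | $0\le c\le1$ | **always iff $c\ge2^{-1/s}$** |
| **this paper** | unigram model, stack | any $0<c<1$ | **probability not approximable** |

Table 1: Termination of sampling with an exact lookahead raised to the power $c$.

We determine the threshold for the automata that correspond to grammars (Section 3). It is $1/2$ for one state, about $.71$ for two and above $.99$ for a hundred. For general automata, the lookahead gives the decoder access to information deep in the stack, and this is enough for universal computation (Section 3.1). A different placement of the exponent avoids both problems (Section 3.2). Small examples show that the failure can occur at the fitted values, and that it is not monotone in $c$ (Section 4).

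These results concern sampling without a length cap. A budget mask still forces an end (Anonymous, 2026; Collura et al., 2026). But a decoder that does not end overruns every cap with probability bounded away from zero, so no cap is generous enough to make the mask's effect negligible.

## 2 PRELIMINARIES

**The tempered decoder.** The model gives probabilities $p(a\mid x)$ for $a\in\Sigma\cup\{\mathrm{EOS}\}$, with $p(\mathrm{EOS}\mid x)\ge\varepsilon>0$. Write $\beta(x)=p(\alpha\mid x)$ and $\beta(x\,\mathrm{EOS})=\mathbf 1[x\in\alpha]$, so that

$$\beta(x)=\sum_a p(a\mid x)\,\beta(xa). \tag{2}$$

We assume $\beta(\varnothing)>0$ and set $0^0=0$, so $c=0$ masks the tokens that have no completion. The decoder *ends* if sampling from equation 1 emits EOS almost surely. Throughout, the surrogate equals the model, so no failure is due to approximation.

**Automata and a flat model.** A deterministic nested-word automaton (NWA) pushes a symbol on each call token, pops one on each return token, and leaves the stack alone on internal tokens (Alur & Madhusudan, 2009). It sees a stack symbol only when popping it. Missing transitions reject, and acceptance requires an accepting state and an empty stack.

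The *flat model* $U_D$ has $D$ tokens of each of the three types, each of probability $1/(4D)$, and gives EOS probability $1/4$. The *mass* of a transition is the total probability of the tokens that take it. Any finite list of rational masses, summing to at most $1/4$ per type in each configuration, can be realised with a suitable $D$.

## 3 THE CRITICAL EXPONENT

**Exponents of at least one are safe.** Along the exact conditional, the reciprocal of the lookahead shrinks in expectation. A larger exponent preserves this.

**Proposition 3.1** (large exponents)**.** *For $c\ge1$ and any rule, the decoder emits at least $t$ tokens before* EOS *with probability at most $(1-\varepsilon)^t/\beta(\varnothing)$.* (Proof: App. A.)

**A single-exit automaton is a grammar.** An NWA and a model form a *single-exit system* if two conditions hold. The token probabilities and the set of allowed returns depend only on the automaton's state. The state after a return is a function $r(\gamma)$ of the popped symbol $\gamma$. Bracket languages with a content rule for each bracket type have this form under a unigram model.

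Let the nonterminal $X_q$ generate the rest of the current level from state $q$. Its rules are

$$X_q\to a\,X_{q'}\ \ (\text{internal}),\qquad X_q\to a\,X_{q'}X_{r(\gamma)}\ \ (\text{call}),\qquad X_q\to a\ \ (\text{return}),$$

each weighted by the probability of $a$. This grammar is *leaky*, meaning that the rule weights of each nonterminal sum to less than one.

In any leaky grammar, with rules of any length, let $g_X$ be the total weight of the finite derivations from $X$. Delete the nonterminals with $g_X=0$ and the rules that use them. For a right-hand side $\omega$, let $g_\omega$ be the product of $g$ over its nonterminal occurrences. The *tempered grammar* rewrites $X$ to $\omega$ with probability proportional to $p(X\to\omega)\,g_\omega^{\,c}$. Inside a bracket, the decoder samples exactly this grammar (App. A).

**A ladder spreads the cost of a bracket over several tokens.** Fix a rational $0<\delta\le1/100$. Choose rationals $\delta_j\in[\frac12\delta^{2^{j/s}},\delta^{2^{j/s}}]$ for $0\le j\le s$, with $\delta_0=\delta$ and $\delta_s=\delta^2$. If $c<2^{-1/s}$, then

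$$\delta_j/\delta_{j+1}^{\,c}\;\le\;2\,\delta^{\,1-c\,2^{1/s}}\;\longrightarrow\;0\qquad(\delta\to0). \tag{3}$$

The *ladder* has one stack symbol and states $0,\dots,s-1$, of which $0$ is initial and accepting. Internal tokens lead from $j$ to $j+1$ for $j<s-1$. Calls lead from $s-1$ to $0$. From each state $j$, returns of mass $\delta_j$ lead to $0$.

Under the flat model $g_{X_j}\ge\delta_j$, so in state $j$ the odds of returning against moving on are at most $4\delta_j/\delta_{j+1}^c$. For small $\delta$, the nonterminal $X_0$ therefore becomes $X_0X_0$ with probability above $1/2$. This branching process survives with positive probability, and the decoder does not end.

Each rung multiplies $\log(1/g)$ by about $2^{1/s}$, and the decoder tolerates any factor below $1/c$. No system of the same size does worse.

**Theorem 3.2** (critical exponent)**.** *For $s\ge1$ and $0\le c\le1$, the following are equivalent.*

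1. *$c\ge2^{-1/s}$.*
2. *For every leaky grammar with at most $s$ nonterminals, derivations in the tempered grammar are almost surely finite.*
3. *For every single-exit system with at most $s$ states, the decoder ends.*

*When these hold, derivations and outputs have finite expected size.* (Proof: Apps. A and B.)

The ladder proves that 3 implies 1. The main work is to show that 1 implies 2, including at equality. We give each nonterminal a positive weight, determined by $c$ and the numbers $g_X$, such that every rewriting step lowers the expected total weight.

### 3.1 With several exits the decoder can compute

In a general NWA the lookahead is a product of matrices, one for each pending stack symbol, and the lower part of the stack no longer cancels from equation 1. The two endpoints remain simple. At $c=1$ the decoder ends. At $c=0$ with a unigram model, only the zero pattern of the product matters, and it can be stored on the stack. The decoder is then a probabilistic pushdown automaton, whose probability of ending is computable to any precision (Esparza et al., 2006).

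**Theorem 3.3** (universality)**.** *For every real $c\in(0,1)$ there are a flat model $U_D$ and a computable map from two-counter machines to deterministic NWAs with the following property. The decoder emits* EOS *with probability at least $.99$ if the machine halts, and at most $.01$ otherwise. Hence no algorithm approximates this probability to within $.48$.* (Proof: App. C.)

Ladders keep the stack growing. The counters are stored in the lengths of runs of equal stack symbols. The lookahead anticipates popping the earlier runs, so it depends on their lengths, and it signals when the current run is long enough. The signal is noisy, but the runs grow geometrically and the errors are summable.

Two ideas here are borrowed. Counters are encoded in the exponents of clock values for hybrid automata (Henzinger et al., 1998), and errors are made summable by slowing down in stochastic reaction networks (Soloveichik et al., 2008).

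### 3.2 Tempering the rejected mass always ends

As with sampling temperature, an exponent can act on whole strings instead of single steps (Shih et al., 2023). Let $Z(x)$ be the probability of the tokens that the automaton allows after $x$, including EOS when it accepts. Give each allowed token the weight $\tilde p(a\mid x)=p(a\mid x)Z(x)^{c-1}$, so that a step retains mass $Z^c$ in place of $Z$. Let $\tilde\beta$ be the lookahead for these weights.

**Proposition 3.4** (safe tempering)**.** *For $0<c\le1$, sampling in proportion to $p(a\mid x)\tilde\beta(xa)$ emits at least $t$ tokens before* EOS *with probability at most $(1-\varepsilon)^{ct}/\tilde\beta(\varnothing)$.* (Proof: App. A.)

If the token probabilities depend only on the automaton's state, then $Z$ depends only on that state and the top symbol. The summaries of Anonymous (2026, Sec. 3.1) then compute $\tilde\beta$. We have not tested how well this variant calibrates a surrogate.

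## 4 EXAMPLES

**One bracket type already fails at the fitted exponents.** Let a unigram model open a bracket with probability $.8$, close one with probability $.092$, and stop otherwise. The rule is that brackets balance. The least solution of $g=.092+.8g^2$ is $g=.1$. Inside a bracket the odds of opening against closing are $(.8/.092)\,10^{-2c}$, which exceeds one for every $c\le.46$.

**A partial lookahead can be worse than none.** Fix $0<c_0<c_1<1$ and take a ladder with $s\ge2$ and $c_1<2^{-1/s}$. Redirect half of the internal tokens of state $0$ to a new state. That state allows only returns, of a positive mass $\delta'\le\delta^{1/c_0}$.

At $c=0$ the decoder leaves state $0$ for the next rung with probability below $1/2$, so the branching is subcritical. For $c\in[c_0,c_1]$ the detour has weight at most $\delta$, and equation 3 again makes the branching supercritical for small $\delta$. This decoder ends at $c=0$ and at $c=1$, but at no exponent in $[c_0,c_1]$.

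**Hidden states can raise the threshold to one.** Take an equal mixture of two unigram models, with probabilities $(\frac14,\frac14,\frac12)$ and $(\frac12,0,\frac12)$ for $(a,b,\mathrm{EOS})$, and the rule $a^*b$. After $a^t$, the odds of $b$ against $a$ are at most $2^{-(t+1)}$ under the model and exactly $3$ under the conditional. Under the decoder they are at most $3^c2^{-(1-c)(t+1)}$. This is summable for every $c<1$, so the decoder does not end. The assumption on the model in Theorem 3.2 therefore cannot be dropped.

## 5 CONCLUSION

A model that can always stop makes the lookahead easy to compute, but a decoder that uses only a power of the lookahead need not stop. A guarantee for all grammars with $s$ nonterminals leaves room to lower the exponent by only about $(\ln2)/s$. For general nested constraints, every exponent strictly between $0$ and $1$ makes the probability of ending uncomputable.

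We leave two questions open. Theorem 3.3 separates $.99$ from $.01$, and does not settle whether ending with probability exactly one is decidable. We also do not know whether, under unigram models, general NWAs of a fixed size have a threshold below one.

## REFERENCES

Steven Abney, David McAllester, and Fernando Pereira. Relating probabilistic grammars and automata. In *ACL*, 1999.

Rajeev Alur and P. Madhusudan. Adding nesting structure to words. *Journal of the ACM*, 56(3), 2009.

Anonymous. Horizonless lookahead for language model control under nested constraints. Submitted to ICLR 2027, 2026.

Taylor Booth and Richard Thompson. Applying probability measures to abstract languages. *IEEE Transactions on Computers*, C-22(5), 1973.

Yining Chen, Sorcha Gilroy, Andreas Maletti, Jonathan May, and Kevin Knight. Recurrent neural networks as weighted language recognizers. In *NAACL*, 2018.

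Zhiyi Chi. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1), 1999.

Vincenzo Collura, Karim Tit, Eleonora Giunchiglia, Mike Papadakis, and Maxime Cordy. Stay within your bounds: Distance-guided decoding for guaranteed context-free grammar compliance. arXiv:2608.28229, 2026.

Li Du, Lucas Torroba Hennigen, Tiago Pimentel, Clara Meister, Jason Eisner, and Ryan Cotterell. A measure-theoretic characterization of tight language models. In *ACL*, 2023.

Javier Esparza, Antonín Kučera, and Richard Mayr. Model checking probabilistic pushdown automata. *Logical Methods in Computer Science*, 2, 2006.

Alain Finkel, Serge Haddad, and Lina Ye. Introducing divergence for infinite probabilistic models. arXiv:2308.08842, 2023.

Thomas Henzinger, Peter Kopke, Anuj Puri, and Pravin Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57(1), 1998.

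Ben Krause et al. GeDi: Generative discriminator guided sequence generation. In *Findings of EMNLP*, 2021.

Marvin Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

Wenhua Nie et al. Future validity is the missing statistic: From impossibility to Φ-estimation for grammar-faithful speculative decoding. arXiv:2605.07698, 2026.

Kanghee Park, Jiayu Wang, Taylor Berg-Kirkpatrick, Nadia Polikarpova, and Loris D'Antoni. Grammar-aligned decoding. In *NeurIPS*, 2024.

Andy Shih, Dorsa Sadigh, and Stefano Ermon. Long horizon temperature scaling. In *ICML*, 2023.

David Soloveichik, Matthew Cook, Erik Winfree, and Jehoshua Bruck. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 7(4), 2008.

Sean Welleck, Ilia Kulikov, Jaedeok Kim, Richard Yuanzhe Pang, and Kyunghyun Cho. Consistency of a recurrent language model with respect to incomplete decoding. In *EMNLP*, 2020.

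Honghua Zhang, Po-Nien Kung, Masahiro Yoshida, Guy Van den Broeck, and Nanyun Peng. Adaptable logical control for large language models. In *NeurIPS*, 2024.

## A Proofs for Section 3

**Proof of Proposition 3.1.** Fix a prefix $x$ with $\beta(x)>0$. Write $p_a=p(a\mid x)$ and $\beta_a=\beta(xa)$, and let sums range over the $a\in\Sigma$ with $\beta_a>0$. Put $S=\sum p_a\le1-\varepsilon$ and $e=p(\mathrm{EOS}\mid x)\mathbf 1[x\in\alpha]$.

Since $\beta_a\le1$, we have $\sum p_a\beta_a^{c-1}\le S$. Chebyshev's sum inequality gives $(\sum p_a\beta_a^{c-1})(\sum p_a\beta_a)\le S\sum p_a\beta_a^c$. Together they give

$$\sum\frac{\pi_c(a\mid x)}{\beta_a}=\frac{\sum p_a\beta_a^{c-1}}{e+\sum p_a\beta_a^c}\le\frac{S}{e+\sum p_a\beta_a}\le\frac{1-\varepsilon}{\beta(x)}.$$

Let $Y_t=1/\beta(x_{\le t})$ if the first $t$ steps contain no EOS, and $Y_t=0$ otherwise. Then $\mathbb E\,Y_t\le(1-\varepsilon)^t/\beta(\varnothing)$, and $Y_t\ge1$ on the event in question. □

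**From automata to grammars (2 implies 3 in Theorem 3.2).** In a single-exit system, the lookahead in state $q$ with stack $\sigma\gamma$ is $g_{X_q}\,\beta(r(\gamma),\sigma)$. The token of a rule $X_q\to\omega$ has lookahead $g_\omega\,\beta(r(\gamma),\sigma)$. The last factor is common to all tokens and cancels from equation 1. Until $\gamma$ is popped, the decoder therefore follows a leftmost derivation of the tempered grammar.

If these derivations are finite, every call from the empty stack returns. The states seen at the empty stack then form a finite Markov chain. Each has positive lookahead, so EOS is reachable from each, and the chain is absorbed in finite expected time. If derivations have finite expected size, so does the output. □

**Proof of Proposition 3.4.** The factor $Z(x)^{c-1}$ is common to all candidates, so the sampler is equation 1 for $\tilde p$ with exponent one. These weights sum to $Z^c\le1$, so $\tilde\beta\le1$. If the allowed tokens other than EOS have probability $S\le\min(Z,1-\varepsilon)$, their new weight is $SZ^{c-1}\le S^c\le(1-\varepsilon)^c$. The proof of Proposition 3.1 applies with this bound. □

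## B The threshold: proof of Theorem 3.2

It remains to prove that 1 implies 2. Let $2^{-1/s}\le c\le1$, so that $c\ge1/2$. Put $L_X=-\log g_X$, which is positive because the grammar is leaky. Put $L_\omega=-\log g_\omega$, the sum of $L$ over the nonterminals of $\omega$.

**One inequality per nonterminal.** Let $\varphi(u)=e^{cu}-e^{-(1-c)u}$. For $L>0$ and $\ell\ge0$ define

$$H_L(\ell)=1+\frac{\varphi(\ell-L)}{|\varphi(-L)|}=\frac{(e^{c\ell}-1)+e^L(1-e^{-(1-c)\ell})}{e^L-1}.$$

Then $H_L(0)=0$ and $H_L(L)=1$. From $g_X=\sum_\omega p(X\to\omega)g_\omega$ we get

$$\sum_\omega p(X\to\omega)\,g_\omega^c\,\varphi(L_\omega-L_X)=g_X^c\Big(\sum_\omega p(X\to\omega)-1\Big)<0.$$

So when the tempered grammar rewrites $X$ to a random $\omega$,

$$\mathbb E\,H_{L_X}(L_\omega)<1. \tag{4}$$

**A comparison function.** For $u\ge0$ let

$$N(u)=\frac{\varphi(u)}u=\int_{c-1}^{c}e^{ut}\,dt=e^{(c-1/2)u}\,\frac{\sinh(u/2)}{u/2},\qquad \nu=\log N.$$

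The integral shows that $\nu$ is convex. Euler's product for $\sinh$ gives

$$\nu'(u)=c-\tfrac12+\sum_{k\ge1}\frac{2u}{u^2+4\pi^2k^2}\ge0.$$

Hence $\kappa\nu'(u)\le\nu'(\kappa u)\le\nu'(u)$ for $0<\kappa\le1$. Integrating, for $0\le u\le u'$,

$$\kappa^2\big(\nu(u')-\nu(u)\big)\le\nu(\kappa u')-\nu(\kappa u)\le\nu(u')-\nu(u). \tag{5}$$

**Lemma B.1** (one step)**.** *If $0<L\le\ell$ and $1/(2c)\le\kappa\le1$, then*

$$H_L(\ell)\ge\frac\ell L\cdot\frac{N(\kappa c\ell)}{N(\kappa L)}.$$

*Proof.* Suppose first that $c\ell\ge L$. By concavity, $1-e^{-(1-c)\ell}\ge\frac{1-c}c(1-e^{-c\ell})$. With the weighted AM–GM inequality this gives

$$H_L(\ell)\ge\frac{e^{c\ell}-1}{e^L-1}\cdot\frac{c+(1-c)e^{L-c\ell}}c\ge\frac{e^{c\ell}-1}{e^L-1}\cdot\frac{e^{(1-c)(L-c\ell)}}c=\frac\ell L\cdot\frac{N(c\ell)}{N(L)}.$$

The right half of equation 5 finishes this case.

Now suppose $c\ell<L$, and put $d=\ell-L<(1-c)\ell$. The function $J(u)=\int_0^1e^{-ut}dt=e^{-cu}N(u)$ is decreasing and log-convex. We have

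$$H_L(\ell)=1+\frac dL\,z,\qquad z=e^{c\ell-L}\,\frac{J(d)}{J(L)}.$$

Since $c\ge1/2$, we have $J(d)^cJ(L)^{1-c}\ge J(cd+(1-c)L)\ge J(c\ell)$. Therefore $z^c\ge N(c\ell)/N(L)$. By AM–GM again,

$$H_L(\ell)\ge\frac\ell L\,z^{d/\ell}\ge\frac\ell L\Big(\frac{N(c\ell)}{N(L)}\Big)^{d/(c\ell)}.$$

The base is at most one, and the exponent is at most $(1-c)/c\le1/(4c^2)\le\kappa^2$. The left half of equation 5 finishes the proof. □

A *chain* of $n$ steps from $x$ to $y$ is a sequence $0<x=\ell_0\le\dots\le\ell_n=y$. Its *gain* is $\prod_{i<n}H_{\ell_i}(\ell_{i+1})$. Repeating a point leaves the gain unchanged, so shorter chains are included. Applying Lemma B.1 with $\kappa c^i$ at step $i$ gives

$$\text{gain}\ge\frac yx\cdot\frac{N(\kappa c^ny)}{N(\kappa x)}\qquad\text{whenever }\kappa\le1\text{ and }\kappa c^n\ge\tfrac12. \tag{6}$$

**Lemma B.2** (short chains)**.** *Let $\theta=c^n\ge1/2$ and $u^*=(1/\theta-1)y$. If $0<u\le u^*$, every chain of $n$ steps from $y$ to $y+u$ satisfies*

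$$\text{gain}-1\ge\frac uy\cdot\frac{N(u)}{N(u^*)}.$$

*Proof.* Put $\mu=1/(yN(u^*))$, and let $1+F(t)$ be the gain of the chain cut off at $y+t$. The claim is $F(u)\ge\mu\varphi(u)$. The function $F$ is continuous and $F(0)=0$. On a step that starts at $y+b$ it has the form $\text{const}+\lambda\varphi(t-b)$ with $\lambda>0$.

If the claim fails, there is a point $t_0$ interior to a step at which both $F-\mu\varphi$ and its derivative are negative. Discard the later points of the chain and extend this step to $y+u^*$.

The function $\varphi'$ is a positive combination of exponentials, hence log-convex, so $\varphi'(t-b)/\varphi'(t)$ is nonincreasing. The derivative $\lambda\varphi'(t-b)-\mu\varphi'(t)$ thus stays negative after $t_0$. The new chain therefore has gain less than $1+\mu\varphi(u^*)=1+u^*/y$. Since $\theta(y+u^*)=y$, this contradicts equation 6 with $\kappa=1$. □

**The weights.** Let $L_1<\dots<L_m$ be the distinct values of $L_X$, so that $m\le s$, and put $L_{m+1}=\infty$. Define

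$$h_1=H_{L_1},\qquad h_{j+1}=h_j(L_{j+1})\,H_{L_{j+1}},\qquad \psi=\min_jh_j.$$

The ratio $R(\ell)=(1-e^{-(1-c)\ell})/(e^{c\ell}-1)$ is nonincreasing, because its numerator is concave, its denominator is convex and both vanish at zero. The ratio $h_{j+1}/h_j$ is a constant multiple of $(1+e^{L_{j+1}}R)/(1+e^{L_j}R)$. It is therefore nonincreasing, and it equals one at $L_{j+1}$. It follows that $\psi=h_j$ on $[L_j,L_{j+1}]$. Also $\psi(0)=0$ and $\psi(L_j)>0$.

**Lemma B.3** (superadditivity)**.** *If $x=L_i\le y=L_j$ and $u\ge x$, then $\psi(y+u)\ge\psi(y)+\frac ux\,\psi(x)$.*

*Proof.* The ratio $P_1=\psi(y)/\psi(x)$ is the gain of a chain of $j-i$ steps. The ratio $P_2=\psi(y+u)/\psi(y)$ is the gain of a chain of $m-j+1$ steps. We must show $P_1(P_2-1)\ge u/x$. Put $\theta'=c^{j-i}$, $\theta=c^{m-j+1}$ and $u^*=(1/\theta-1)y$. The hypothesis on $c$ enters as

$$\theta\theta'\ge c^s\ge\tfrac12 .$$

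Suppose $u\le u^*$. Equation 6 with $\kappa=1$ and Lemma B.2 give

$$P_1(P_2-1)\ge\frac ux\cdot\frac{N(\theta'y)}{N(u^*)}\cdot\frac{N(u)}{N(x)}.$$

Both ratios of $N$ are at least one, because $u^*\le y/(2\theta)\le\theta'y$ and $u\ge x$.

Suppose $u>u^*$. Then $Q=N(\theta(y+u))/N(y)\ge1$, and equation 6 gives $P_2-1\ge(1+u/y)Q-1\ge(u/y)Q$. With $\kappa=\theta$ it also gives $P_1\ge(y/x)N(y/2)/N(\theta x)$. So it suffices to show $\log Q\ge\nu(\theta x)-\nu(y/2)$. This is immediate if $\theta x\le y/2$. Otherwise $\theta(y+u)\ge y/2+\theta x$ and convexity give

$$\log Q\ge\nu(y/2+\theta x)-\nu(y/2+y/2)\ge\nu(\theta x)-\nu(y/2).\qquad\square$$

**Every step lowers the expected weight.** Give $X$ the weight $w_X=\psi(L_X)$, and let $w_\omega$ be the total weight of the nonterminals of $\omega$. We claim $w_\omega\le\psi(L_\omega)$. With at most one nonterminal this is an equality. Otherwise let $y$ be the largest value of $L$ in $\omega$, let $u$ be the sum of the remaining values, and let $x$ be a remaining value that maximises $\psi(x)/x$. Lemma B.3 gives $w_\omega\le\psi(y)+u\,\psi(x)/x\le\psi(L_\omega)$.

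By construction $\psi\le w_XH_{L_X}$ for every $X$, so equation 4 gives $\mathbb E\,w_\omega<w_X$. There are finitely many nonterminals, so $\mathbb E\,w_\omega\le\rho\,w_X$ for a single $\rho<1$. Generation $t$ of a derivation from $X$ thus has expected weight at most $\rho^tw_X$, and the derivation has finite expected size. □

## C Universality: proof of Theorem 3.3

**Counter machines.** An instruction $I$ tests counter $j(I)\in\{1,2\}$, with outcome $b=0$ if it is zero and $b=1$ otherwise. It adds $d_i(I,b)\in\{-1,0,1\}$ to counter $i$, never making it negative. It then continues at $\mathrm{next}(I,b)$, which is an instruction or HALT. Put $d_0=0$. Halting from instruction $I_0$ and zero counters is undecidable (Minsky, 1967).

We first choose the matrices that the lookahead should multiply, and then build an automaton that has this lookahead. The construction uses a large perfect square $K_0$, fixed at the end.

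**Registers.** Twelve *registers* form a rooted tree. It consists of a path $r_0,r_1,r_2,r_3$ and, for $b=0,1$, a path $r_0^b,r_1^b,r_2^b,r_3^b$ attached below $r_3$. Write $T(k)$ for the register $k$ together with its descendants.

A *location* is a pair $(I,i)$ with $0\le i\le3$. Its live registers are $T(r_i)$. Its *timer* is $r_i$, and its *runners* are the children of $r_i$. The timer and the runners are *armed*, except that a runner $r_0^b$ with $\mathrm{next}(I,b)=\mathrm{HALT}$ is not. All other registers are unarmed.

**Stack symbols.** A symbol $e$ leads from a source location to a destination location. It carries a matrix $M_e$, with rows indexed by the live registers of the destination and columns by those of the source. Each row has one nonzero entry, which lies in $(0,1]$.

- The *tick* of $(I,i)$ keeps the location and multiplies each register by $2^{-a}$. The timer has $a=1$. For $i\le2$, the register $r_l^b$ has
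$$a=o_i^b+\mathbf 1[l>i]\,2^{2+d_i(I,b)},$$
where $o_0^1=4$, $o_0^0=1$, $o^0_{j(I)}=2$ and the other $o_i^b$ are zero. In all remaining cases $a=0$.
- Each armed runner has a *handover*. For $i\le2$ it leads to $(I,i+1)$, deletes the timer and keeps the other registers. For the runner $r_0^b$ it leads to $(\mathrm{next}(I,b),0)$, copies $r_l^b$ into $r_l$ for each $l$, and copies $r_3^b$ into the other eight registers.
- The bottom symbol $\bot$ leads to $(I_0,0)$ from a special location with a single unarmed register, *end*. Its column is $2^{-lK_0}$ at $r_l$ and $2^{-3K_0}$ at the other eight registers.

Define $B_e(k,\cdot)=\sum_{l\in T(k)}M_e(l,\cdot)$ if $k$ is armed at the destination, and $B_e(k,\cdot)=M_e(k,\cdot)$ otherwise. Rows of $B_e$ sum to at most 12. The *values* and *ideal values* of a stack are

$$v(\varnothing)=\bar v(\varnothing)=\tfrac14,\qquad v(\sigma e)=B_e\,v(\sigma),\qquad \bar v(\sigma e)=M_e\,\bar v(\sigma).$$

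An unarmed register is always copied from an unarmed one, so $v_k=\bar v_k$ for unarmed $k$.

For an armed register $k$, let $f$ be the tick if $k$ is the timer, and the handover of $k$ otherwise. Let $k'$ be the timer at the destination of $f$. Row $k'$ of $B_f$ is supported on $T(k)$, and its entry at $k$ is at least $1/2$. For every $e$ leading to the location of $k$, we have $B_e(l,\cdot)\le B_e(k,\cdot)$ when $l\in T(k)$. Hence

$$\tfrac12B_e(k,\cdot)\le(B_fB_e)(k',\cdot)\le12\,B_e(k,\cdot). \tag{7}$$

**The automaton.** Fix $m$ with $c<2^{-1/m}$, and take the ladder masses $\delta_0,\dots,\delta_m$ of Section 3 for $s=m$. By equation 3 we can fix $\delta$ so that

$$\eta:=96\sum_{j<m}\delta_j/\delta_{j+1}^c\le10^{-3}.$$

Put $\bar\delta=\sum_{j<m}4^{-j}\delta_j\in[\delta,2\delta]$. For armed $k$ let

$$P_e(k,\cdot)=B_e(k,\cdot)-4^{-m}\bar\delta\,(B_fB_e)(k',\cdot).$$

By equation 7 this row lies between $\frac12B_e(k,\cdot)$ and $B_e(k,\cdot)$.

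A state is a location, a live register and a rung. An armed register $k$ has rungs $0,\dots,m-1$, and rung $j$ has two kinds of transition.

- A forward transition has mass $1/4$. For $j<m-1$ it is an internal step to rung $j+1$. For $j=m-1$ it is a call that pushes $f$ and enters rung $0$ of $k'$.
- Returns of mass $\delta_jP_e(k,l)$ pop $e$ and enter rung $0$ of register $l$ at the source of $e$.

An unarmed register has only rung $0$ and only returns, of mass $\bar\delta B_e(k,l)$. A separate initial state pushes $\bot$ on every call and enters the timer of $(I_0,0)$. The state *end* is the only accepting state and has no transitions.

The return masses sum to at most $24\delta<1/4$. Once $K_0$ is fixed, all masses lie in a finite set of rationals that does not depend on the machine, so one flat model realises them.

**Lemma C.1** (the lookahead)**.** *At rung $0$ of register $k$ with stack $\sigma$, the lookahead is $\bar\delta^{|\sigma|}v_k(\sigma)$.*

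*Proof.* Extend the claimed function to the higher rungs by equation 2. At rung $0$ of an armed $k$ with stack $\sigma e$, the right side of equation 2 unrolls to

$$\bar\delta^{|\sigma|+1}\big(P_ev(\sigma)\big)_k+4^{-m}\bar\delta^{|\sigma|+2}\big(B_fB_ev(\sigma)\big)_{k'}=\bar\delta^{|\sigma|+1}v_k(\sigma e).$$

At unarmed registers the equation is immediate. The function is bounded because $12\bar\delta\le1$. Bounded solutions of equation 2 are unique, since the tokens other than EOS have total probability $3/4$. □

A *move* runs from rung $0$ to the next push or pop.

**Lemma C.2** (moves)**.** *A move from an armed register $k$ with stack $\sigma e$ is a push with probability at least $1-\eta$. With $\xi=v_l(\sigma)/v_k(\sigma e)$, it pops into register $l$ with probability between $\frac\delta2B_e(k,l)\,\xi^c$ and $\xi^c$.*

*Proof.* Let $u=\bar\delta^{|\sigma|}v(\sigma)$ and $F=(P_eu)_k$, so that $u_l/F\le2\xi$. The forward transition from rung $j$ has lookahead at least $\delta_{j+1}F/2$. For $j<m-1$ this follows from the returns of the next rung. For $j=m-1$ it follows from equation 7 and $\bar\delta^2\ge\delta_m$. Its weight in equation 1 is thus at least $(\delta_{j+1}F)^c/8$.

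The returns into $l$ have weight $\delta_jP_e(k,l)u_l^c$. By Hölder's inequality these weights sum over $l$ to at most $12\delta_jF^c$. Adding the odds over all rungs bounds the probability of a pop by $\eta$. In the same way, a pop into $l$ has probability at most $\eta\,(u_l/F)^c\le\xi^c$.

For the lower bound, Jensen's inequality and equation 2 bound the normaliser at rung $0$ by $(\bar\delta^{|\sigma|+1}v_k(\sigma e))^c$. The returns from rung $0$ alone then give the claim. □

**Good stacks encode the run.** A *phase* of the stack is $\bot$ or a handover, together with the ticks that follow it. The phases are grouped in fours into *rounds* $n=0,1,\dots$. Put $K_n=4^nK_0$ and $\Delta_n=\sqrt{K_n}$. Say that register $l$ lies $G$ *below* register $k$ if $\bar v_l=2^{-G}\bar v_k$.

The *winner* of a phase is the runner with the largest ideal value. The *target* $G$ of the phase is the winner's distance below the timer before the first tick. Each tick halves the ideal value of the timer and leaves those of the runners unchanged.

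A stack is *good* if two conditions hold, where $n$ is the round of the phase in question. Every phase but the last has within $4\Delta_n$ of $G$ ticks and is followed by its winner's handover. The last phase has at most $G+4\Delta_n$ ticks. Prefixes of good stacks are good.

**Lemma C.3** (good stacks)**.** *For large $K_0$, the rounds of a good stack follow the machine's run, and the winner of the fourth phase of a round is $r_0^b$ for the true outcome $b$. Consider a phase of round $n$ after $\ell$ ticks, and let $W$ be its winner's ideal value. Then $K_n/2\le G\le5\Delta_n^3$, and*

$$W\le v_{\rm winner}\le2W,\qquad 1\le\frac{v_{\rm timer}}{\max(1,2^{G-\ell})\,W}\le6,\qquad v_l\le2^{-K_n/3}\,W$$

*for every other live register $l$.*

*Proof.* Number the phases of a round $0$ to $3$, and let $\tau_0,\tau_1,\tau_2$ be the tick counts of the first three. The definition of the ticks gives three facts.

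- Phases $0,1,2$ of round $0$ have target $K_0$.
- In phase $3$, the runner $r_0^1$ lies $4\tau_0$ below the timer at the start, and $r_0^0$ lies $\tau_0+2\tau_{j(I)}$ below it.
- After the handover of $r_0^b$, phase $i\le2$ of the next round has target $2^{2+d_i(I,b)}\tau_i$.

Let $\chi_1,\chi_2\le n$ be the counters after $n$ instructions, and put $\chi_0=0$. We show by induction on $n$ that for $i\le2$ the target of phase $i$, and $\tau_i$ once the phase is complete, equal $K_n2^{\chi_i}$ up to a relative error

$$\sum_{n'\le n}4/\Delta_{n'}\le8/\Delta_0\le1/20 .$$

Passing from the target to $\tau_i$ adds at most $4\Delta_n/K_n=4/\Delta_n$ to the error. If the tested counter is zero, then $3\tau_0-2\tau_{j(I)}\ge.75K_n$. Otherwise $2\tau_{j(I)}-3\tau_0\ge.65K_n$. So the correct runner wins, and the next targets inherit the relative errors of the $\tau_i$. The bounds on $G$ follow, using $2^n\le\Delta_n$.

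Throughout a phase, every register other than the timer and the winner lies at least $K_n/2$ below the winner. In phases $0$ and $1$ the distance is at least the next target. In phase $2$ it is at least $\tau_0$. In phase $3$ it is at least $\min(4\tau_0,.65K_n)$.

Unarmed registers have their ideal values. An armed runner is copied from an unarmed register, and then collects at most $11(\ell+1)$ terms from its unarmed descendants. Each term is at most $2^{-K_n/2}W$, and $\ell\le9\Delta_n^3$. For large $K_0$ this gives the stated bounds for all registers except the timer, and it shows that their values sum to at most $2W$.

The timer starts between $2^GW$ and $2\cdot2^GW+2W$, by the bound on the previous winner or by the definition of $\bot$. Each tick halves it and adds between $W$ and $2W$. It therefore stays between $\max(1,2^{G-\ell})W$ and $(2\cdot2^{G-\ell}+4)W$. □

**The decoder keeps the stack good.** We divide its moves into *epochs*, one for each phase $\Phi$. Let $\Phi^-$ be the preceding phase, and let $\Delta$ and $\Delta^-\ge\Delta/2$ belong to their rounds.

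The epoch of $\Phi$ starts in the winner of $\Phi^-$, assumed armed, with a good stack in which $\Phi^-$ is within $\Delta^-+1$ ticks of its target. The first epoch starts just after $\bot$ is pushed. An epoch finishes when a pop leads from the timer of $\Phi$ to the winner of $\Phi$. Write $\ell$ and $G$ for the current tick count and target of $\Phi$. The epoch *fails*, and we stop following it, as soon as one of these events occurs.

- (a) The depth falls $\Delta$ below its starting value, or $\bot$ is popped.
- (b) A pop of another symbol enters a register that is neither a timer nor a winner.
- (c) The finishing pop is made with $\ell<G-\Delta$.
- (d) The count $\ell$ exceeds $G+\Delta$.

A pop never leads from the winner of $\Phi^-$, or through its handover, to the timer of $\Phi^-$. So until the epoch fails or finishes, the decoder is in the winner of $\Phi^-$ or the timer of $\Phi$, and $\Phi^-$ can only lose ticks. It loses at most $\Delta\le2\Delta^-$ of them, which does not exhaust it. The stack therefore stays good, and Lemma C.3 applies.

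Each move is a push with conditional probability at least $1-\eta$. The depth thus has drift at least $1/2$, and it rises by at most $7\Delta^3$ during the epoch. By optional stopping, the epoch takes at most $14\Delta^3$ moves in expectation. Lemmas C.2 and C.3 now bound the four failures.

- (a) By gambler's ruin this has probability at most $1/999$ in the first epoch and at most $999^{-\Delta}$ in the others.
- (b) Such a pop has $\xi\le2^{-\Delta^2/12}$, whether it lands in $\Phi$ or in $\Phi^-$. The probability per move is at most $12\cdot2^{-c\Delta^2/12}$.
- (c) Such a pop has $\xi\le2^{1-\Delta}$. The probability per move is at most $2\cdot2^{-c\Delta}$.
- (d) This needs at least $\Delta$ moves from the timer with $\ell\ge G$. At each of them the winner has $\xi\ge1/6$ and matrix entry $1$, so the move finishes the epoch with probability at least $\delta/12$. The failure has probability at most $(1-\delta/12)^\Delta$.

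An epoch that does not fail leaves $\Phi$ within $\Delta+1$ ticks of its target, as the next epoch requires. The probability that any epoch fails is therefore at most

$$\frac1{999}+4\sum_{n\ge0}\Big[999^{-\Delta_n}+14\Delta_n^3\big(12\cdot2^{-c\Delta_n^2/12}+2\cdot2^{-c\Delta_n}\big)+(1-\delta/12)^{\Delta_n}\Big].$$

Since $\Delta_n=2^n\sqrt{K_0}$, this is below $.01$ for a large $K_0$ that depends only on $c$.

Suppose no epoch fails. If the machine never halts, every winner is armed, the epochs continue forever, and EOS is never emitted. If the machine halts, the decoder reaches an unarmed winner. From there it can only pop through unarmed registers down to *end*, where it emits EOS.

The constants $m$, $\delta_j$, $K_0$ and $D$ are finitely many rationals that depend only on $c$. The map from machines to automata is therefore computable. □
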